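# Phase Transitions in Community Detection: Plurality Message Passing with Noisy Tiebreaking on a Fixed Sparse Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ver Steeg, Moore, Galstyan and Allahverdyan studied a zero-temperature algorithm for the sparse stochastic block model in which each message is a single label, chosen by plurality vote. They computed its thresholds in the annealed approximation, which resamples the graph at every step. From random labels, however, the algorithm needs order $\log n$ iterations, more than any tree approximation covers. We prove that the annealed threshold is correct on a fixed graph, for any number $q$ of symmetric assortative groups, when the labels are balanced by a global field and ties are broken by a Gaussian field of strength $\sigma$. Given $\varepsilon$ and $K$, we need $\sigma$ to exceed a constant that depends on $q,\varepsilon,K$ but not on the average degree $c$. Below the threshold, the accuracy stays at chance for $K\log n$ iterations. A factor $1+\varepsilon$ above it, the accuracy exceeds chance by a constant after an explicit multiple of $\log n$ iterations, and for $q=2$ it goes on to reach the annealed fixed point. As $c\to\infty$ at fixed $\sigma$, the threshold is asymptotic to that of the original model, which is $\sqrt{\pi c/2}$ for $q=2$. For $q\ge3$ and large $c$ there is a regime where the algorithm improves accurate initial labels but extracts nothing from random ones in $K\log n$ iterations.

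## I. Introduction

The cavity method predicts that communities in the sparse stochastic block model (SBM) become easy to find at a sharp threshold, where the paramagnetic fixed point of belief propagation (BP) loses its stability [1]. Detection above this threshold is now a theorem [2–5]. The algorithms in those proofs count paths or iterate a linear operator. Nonlinear BP has been analyzed as a way of improving an informative initial guess, such as a spectral one [6, 7].

Ver Steeg, Moore, Galstyan and Allahverdyan [8], following Reichardt and Leone [9], considered a much cruder algorithm. Each node sends each neighbor the most common label it has received from its other neighbors, breaking ties at random. If the graph is resampled at every iteration, the accuracy obeys a one-dimensional recursion. This recursion has a detectability transition and, for $q>2$, a regime where only accurate initial labels succeed. Does the algorithm behave this way on the one graph we are actually given?

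There are two obstacles. First, random labels have overlap of order $n^{-1/2}$ with the groups, so the recursion must be justified to that precision. The time needed to amplify this overlap always exceeds $\log n/\log c$, the typical distance between nodes, so the computation wraps around the graph. Second, the messages are never small. Even in the paramagnetic state they keep jumping between labels, and there is no fixed configuration around which to linearize.

The closest results avoid one or both obstacles. Li, Fan and Wei [10] follow approximate message passing from a random start, but for a dense Gaussian matrix. Goel and Sah [11] follow majority dynamics from a random start when the degree is a power of $n$. Cruciani, Natale and Scornavacca [12] detect communities with a voting rule, also at polynomial degree. Kanoria and Montanari [13] give an exact dynamic cavity equation at bounded degree, on trees. We know of no earlier proof that the zero-temperature algorithm finds anything from a random start at bounded degree.

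We make two changes to the algorithm of [8]. We add a global field that discourages all nodes from adopting one label, as the non-edges do in BP [1]. We also give the tiebreaking field a constant strength $\sigma$ in place of an infinitesimal one. Vote margins are of order $\sqrt c$, so at large degree this field affects only near ties.

*Our Contributions.* For $\sigma$ above a constant independent of the degree, we show that the annealed recursion holds on a fixed graph with error close to $n^{-1/2}$ per step. This remains true for any prescribed multiple of $\log n$ steps, or until the algorithm leaves the paramagnetic state (Theorem 2). We deduce the detection threshold from a random start, up to a factor $1+\varepsilon$, together with the detection time and, for $q=2$, the accuracy reached (Theorem 1). For $q\ge3$ and large $c$ we obtain the algorithm's "hard but detectable" regime on the logarithmic time scale (Corollary 3).

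The proof measures how a typical node would respond to one more neighbor, by reweighting its tiebreaking noise. On a tree this response is zero, since messages do not backtrack. We show that on the finite graph it satisfies an approximate cavity equation, and that this equation contracts. The response kernel is a finite-graph version of the one in [13]. Gaussian changes of measure are a standard tool in spin glass dynamics [14], and our moment argument follows Chatterjee's method for proving mean-field equations [15].

## II. Stochastic Block Models

There are $n$ nodes, with independent uniform groups $s_i\in[q]=\{1,\dots,q\}$. Given the groups, each pair $i,j$ is linked independently with probability $\omega(s_i,s_j)/n$, where
$$\omega(a,b)=q\gamma+q\delta\,\mathbf 1\{a=b\},\qquad \gamma\ge0,\ \delta>0 .$$
As in [8], a node has on average $\gamma+\delta$ neighbors in its own group and $\gamma$ in each other group. The average degree is $c=q\gamma+\delta=q^{-1}\sum_b\omega(a,b)$. All parameters are fixed as $n\to\infty$, and "w.h.p." means with probability tending to one.

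We identify a label $\ell$ with the basis vector $e_\ell\in\mathbb R^q$. We write $J=I-\mathbf 1\mathbf 1^{\mathsf T}/q$ for the centering matrix, and $|\cdot|$ for the Euclidean norm of a vector or array. If $x_i(t)$ is the label assigned to $i$ at time $t$, the confusion matrix and the accuracy are
$$M_t(a,\ell)=\tfrac1n\#\{i:s_i=a,\ x_i(t)=\ell\},\qquad \eta_t=\max_\pi\sum_a M_t(a,\pi(a)),$$
where $\pi$ runs over permutations. Let $U$ be the matrix with all entries $1/q^2$, and let $m_t=JM_tJ$. For some $c_q>0$,
$$\eta_t-1/q=\max_\pi\sum_a m_t(a,\pi(a))\ \ge\ c_q|m_t| .\tag{1}$$
Indeed, these sums average to zero over $\pi$. They all vanish only if $m_t=0$, because $m_t$ lies in the span of the permutation matrices. Homogeneity and compactness give the inequality.

## III. Zero-temperature Message Passing

For $h\in\mathbb R^q$, let $[h]$ be the label of its largest coordinate. Let $g_i(t)$ be independent standard Gaussian vectors in $\mathbb R^q$. The algorithm sets $u_{i\to j}(0)=x_i(0)$ and iterates
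$$\begin{aligned}
h_i(t)&=\sum_{k\in\partial i}u_{k\to i}(t)-\mathbf b(t)+\sigma g_i(t),\qquad \mathbf b(t)=\frac Bn\sum_kJx_k(t),\\
x_i(t+1)&=[h_i(t)],\qquad u_{i\to j}(t+1)=[\,h_i(t)-u_{j\to i}(t)\,].
\end{aligned}\tag{2}$$
In a *start of accuracy* $\eta$, each $x_i(0)$ independently equals $s_i$ with probability $\eta$, and is otherwise uniform among the other labels. A *random start* has $\eta=1/q$.

To specify $B$, let $w=Y+\sigma g$, where $Y$ has independent Poisson$(c/q)$ coordinates. By symmetry there are positive numbers $\kappa,\kappa'$, depending only on $q,c,\sigma$, such that
$$\mathbb E\,J[w+e_\ell]=\kappa Je_\ell,\qquad \nabla_y\,\mathbb E\,[w+y]\big|_{y=0}=\kappa'J .$$
We take $B=c\kappa/\kappa'$.

The annealed approximation predicts $M_{t+1}=F(M_t)$, where
$$F(M)(a,\ell)=\tfrac1q\,\mathbb P\big([Y^a-BJM^{\mathsf T}\mathbf 1+\sigma g]=\ell\big)$$
and the coordinates $Y^a_\ell$ are independent Poisson variables with means $\sum_b\omega(a,b)M(b,\ell)$. This map is smooth, and
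$$F(U+V)=U+\lambda JVJ+O(|V|^2),\qquad \lambda:=\delta\kappa .\tag{3}$$
To see this, split $V$ into three parts. A change of group sizes has no effect. A change of label frequencies is multiplied by $c\kappa-B\kappa'=0$. The remaining part $JVJ$ is multiplied by $\delta\kappa$. Without the global field, the label frequencies would grow at the rate $c\kappa\ge\lambda$.

Suppose $M$ has equal diagonal entries, equal off-diagonal entries, and trace $\eta$. Then $F(M)$ has the same form, with trace $f(\eta)$. Here $f(\eta)$ is the probability that one Poisson variable of mean $\gamma+\delta\eta$ beats $q-1$ others of mean $\gamma+\delta(1-\eta)/(q-1)$, after the noise is added. The function $f$ is increasing and $f'(1/q)=\lambda$. As $\sigma\to0$ it becomes the map of [8], and $1/\kappa$ becomes the threshold called $\delta_{\rm c}^{(2)}$ there.

The Poisson identity $\mathbb E\,Y_1G(Y)=(c/q)\,\mathbb E\,G(Y+e_1)$ gives
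$$\kappa=\frac{q^2}{(q-1)c}\,\mathbb E\big[(Y_1-c/q)\mathbf 1\{[w]=1\}\big].$$
Let $\mathfrak m_q$ be the expected maximum of $q$ independent standard Gaussians. By the central limit theorem, for every fixed $\sigma$, including infinitesimal $\sigma$,
$$\frac1\kappa\sim\frac{q-1}{\mathfrak m_q}\sqrt{\frac cq}\qquad(c\to\infty).\tag{4}$$
For $q=2$ this is $\sqrt{\pi c/2}$. In particular, $\lambda$ can lie on either side of 1 once $c$ is large.

**Theorem 1.** *Fix $q\ge2$, $K\ge1$ and $\varepsilon>0$. There is $\sigma_0=\sigma_0(q,K,\varepsilon)$ such that the following holds from a random start, for all $\sigma\ge\sigma_0$, $\gamma\ge0$ and $\delta>0$.*

*(a) If $\lambda<1$, then $\max_{t\le K\log n}\eta_t\to1/q$ in probability.*

*(b) If $\lambda\ge1+\varepsilon$, put $t_*=\log n/(2\log\lambda)$. There are a constant $\beta_*>0$ and a random time $\tau$, with $\tau-t_*$ bounded in probability, such that $\eta_\tau\ge1/q+\beta_*$ w.h.p. Moreover, for each $\alpha>0$ there are constants $k$ and $\beta_\alpha>0$ such that, for large $n$, the accuracy at time $\lfloor t_*\rfloor-k$ exceeds $1/q+\beta_\alpha$ with probability at least $1-\alpha$.*

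*(c) If $\lambda\ge1+\varepsilon$ and $q=2$, let $\eta_*$ be the least fixed point of $f$ above $1/2$. Then $\eta_{t_n}\to\eta_*$ in probability whenever $t_n-t_*\to\infty$ and $t_n-t_*=o(\log n)$.*

Theorem 1 follows from a quantitative form of the annealed approximation.

**Theorem 2.** *Fix $q\ge2$, $K\ge1$ and $\vartheta>0$. There is $\sigma_0(q,K,\vartheta)$ with the following property. For all $\sigma\ge\sigma_0$, $\gamma\ge0$, $\delta>0$ and every sufficiently small $\beta>0$, there are $\nu>0$ and a sequence $Z_n$, bounded in probability, such that the following hold w.h.p. for all $t\le K\log n$.*

*(i) From a random start, with $\tau=\min\{t:|M_t-U|>\beta\}$,*
$$|M_{t+1}-F(M_t)|\le Z_n\,e^{\vartheta t}\,n^{-1/2}\qquad\text{if }t<\tau .$$

*(ii) From a random start, $|M_{t+1}-F(M_t)|\le n^{-2/5}$ if $\tau\le t\le\tau+\nu\log n$. From a start of any accuracy, the same bound holds if $t\le\nu\log n$.*

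We prove Theorem 2 in Sections IV and V, and Theorem 1 in Sections VI and VII.

## IV. A Cavity Equation on the Finite Graph

Fix $0<\theta\le\min(\vartheta/5,\,1/(1000K))$. Throughout, $t\le K\log n$, $\sigma\ge1$, and $n$ is large. The start may have any accuracy. Constants $C$ may depend on all the fixed parameters, but not on $n$ or $t$. Constants $C_q$ depend only on $q$.

*Tests and responses.* Shifting the mean of a standard Gaussian $g$ by $v/\sigma$ multiplies its density by
$$L(g,v)=\exp\big(\langle g,v\rangle/\sigma-|v|^2/2\sigma^2\big).$$
For sequences, $L$ denotes the product over time. Note that
$$L(g,u)L(g-u/\sigma,v)=L(g,u+v)=L(g,v)L(g-v/\sigma,u).\tag{5}$$

A *test of depth* $t$ is a triple $\phi=(a,A,v)$. It consists of a group $a$, sets $A_0,\dots,A_t\subseteq[q]$, and inputs $v_0,\dots,v_{t-1}\in\{0,e_1,\dots,e_q\}$. Define
$$\Phi_j(\phi)=\mathbf 1\{s_j=a,\ x_j(0)\in A_0\}\prod_{r<t}L(g_j(r),v_r)\,\mathbf 1\{[h_j(r)-v_r]\in A_{r+1}\},$$
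$$R_t(\phi)=\frac1n\sum_j\Phi_j(\phi),\qquad \Delta_t=\max_{a,A,v}|R_t(a,A,v)-R_t(a,A,0)| .$$
For $v=0$, $R_t$ is the empirical law of the groups and label histories. For general $v$, it describes the messages a node would return to a new neighbor that sent it $v$. We call $\Delta_t$ the *response*.

There are at most $e^{C_q(t+1)}$ pairs of tests of depth at most $t+1$. Fix $p\ge2$ with $C_q/p\le\theta$. A maximum over tests, or pairs of tests, then costs a factor at most $Ce^{\theta t}$ in $L^p$. Let $p'=p/(p-1)$.

*Tame variables.* Call a vector a *near tie* if its two largest coordinates differ by at most 1. If $h$ is not a near tie, then $[h\pm e_\ell]=[h]$ for all $\ell$. For any fixed $y$, the vector $y+\sigma g$ is a near tie with probability at most $C_q/\sigma$.

Call $\zeta\ge0$ *tame* if, for all $k$ and $\theta'>0$, we have $\|\zeta\|_k\le Ce^{\theta't}$ once $\sigma$ exceeds a bound depending only on $q,k,\theta'$. Sums and products of tame variables are tame. The following are tame:

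- polynomials in $t$, and the degree of a node;
- $\Lambda_j=\exp\big(4q^2\sum_{r\le t}(1+|g_j(r)|)/\sigma\big)$, which bounds every $\Phi_j$ of depth at most $t+1$;
- $n^{-1}\sum_j\Lambda_j^2$ and $\sum_{j\in\partial i}\Lambda_j$, since the noise is independent of the graph;
- $q^{N_i}$, where $N_i$ counts the near ties among $h_i(0),\dots,h_i(t)$, since $\mathbb E\,q^{kN_i}\le(1+q^kC_q/\sigma)^{t+1}$.

The letter $\zeta$ stands for various tame expressions built from these, finitely many in all. We take $\sigma$ large enough that each satisfies $\|\zeta\|_{10^4p}\le Ce^{\theta t}$. This condition on $\sigma$ does not involve $c$ or $\delta$. By Markov's inequality,
$$\mathbb E\big[\zeta\,\mathbf 1\{\zeta>n^{1/100}\}\big]\le Cn^{-10p}.\tag{6}$$

We also use the Marcinkiewicz–Zygmund inequality in the following form. If $X_1,\dots,X_n$ are conditionally independent and centered, with $|X_j|\le2\Lambda_j$, then
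$$\Big\|\frac1n\sum_jX_j\Big\|_p\le Ce^{\theta t}n^{-1/2}.\tag{7}$$

*The listener.* Freeze a run of the algorithm, and imagine an extra node of group $a$ that hears its neighbors but sends nothing. It draws an initial label $x_*$ like any node of group $a$. It has $k_j$ links to node $j$, where the $k_j$ are independent Poisson variables of mean $\omega(a,s_j)/n$. Its fields are
$$w(r)=\sum_jk_jx_j(r)-\mathbf b(r)+\sigma g_*(r),\qquad r\le t .$$
Write $\mathbb P_a,\mathbb E_a$ for averages over $x_*,k,g_*$ alone. For a test $\phi=(a,A,v)$ of depth $t+1$, define sets and inputs of depth $t$ by
$$A^w_r=\{\ell:[w(r)+e_\ell]\in A_{r+1}\},\qquad v^w_0=x_*,\qquad v^w_{r+1}=[w(r)+v_r].$$
Let $\mathcal A=\mathcal A_0+\mathcal A_1$, where
$$\mathcal A_0(\phi)=\tfrac1q\,\mathbb P_a\big(x_*\in A_0,\ [w(r)]\in A_{r+1}\text{ for all }r\le t\big),$$
$$\mathcal A_1(\phi)=\tfrac1q\sum_b\omega(a,b)\,\mathbb E_a\Big[\mathbf 1\{x_*\in A_0\}\big(R_t(b,A^w,v^w)-R_t(b,A^w,0)\big)\Big].$$
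The term $\mathcal A_0$ is the annealed prediction and does not depend on $v$. The correction satisfies $|\mathcal A_1|\le c\Delta_t$. Our cavity equation says that $R_{t+1}\approx\mathcal A$ while the response is small.

**Proposition A.** *For every test $\phi$ of depth $t+1$,*
$$\Big\|\min\big(|R_{t+1}(\phi)-\mathcal A(\phi)|,\,n^{-1/3}\big)\,\mathbf 1\{\Delta_t\le n^{-1/3}\}\Big\|_p\le Ce^{2\theta t}n^{-1/2}.$$

*Removing a node.* Rerunning the algorithm without node $n$ could change every trajectory. Instead we keep the trajectories and change the noise that explains them. Let the *cavity data* $\mathcal C$ consist of the groups, initial labels and mutual links of the nodes $j<n$, and their fields $h_j(r)$ for $r<t$.

By (2), the messages on a link are determined by the initial labels and fields of its two ends. So $\mathcal C$ determines $\mathbf b^\circ(r)=(B/n)\sum_{j<n}Jx_j(r)$ and
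$$H_j^\circ(r)=\sum_{k\in\partial j,\,k<n}u_{k\to j}(r)-\mathbf b^\circ(r)\quad(r\le t),\qquad g_j^\circ(r)=\frac{h_j(r)-H_j^\circ(r)}\sigma\quad(r<t).$$
A superscript $\circ$ on any other quantity means that it is computed from these, with sums restricted to $j<n$ and still divided by $n$.

**Lemma B.** *Let $\Psi\in[0,1]$ be a function of $\mathcal C$ that vanishes when $\Delta_t^\circ>2n^{-1/3}$. For every test $\phi$ of depth $t+1$,*
$$\big|\mathbb E\,\Psi\,(\Phi_n(\phi)-\mathcal A^\circ(\phi))\big|\le Ce^{2\theta t}n^{-1/2}\|\Psi\|_{p'}+Cn^{-p}.$$

*Proof.* We turn node $n$ from a listener into an ordinary node. Put $p_j=\omega(s_n,s_j)/n$. Under the law $\mathbb P_z$, $0\le z\le1$, each $j<n$ independently has an ordinary link to $n$ with probability $zp_j$, a one-way link with probability $(1-z)p_j$, and no link otherwise. Along a one-way link, $n$ receives $x_j(r)$ and $j$ receives nothing. All nodes feel the global field $\mathbf b^\circ$.

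Each $\mathbb P_z$ describes a dynamics driven by independent Gaussian noise, so the variables listed above are tame uniformly in $z$. Given the groups, links and initial labels, the joint density of the fields $h_j(r)$ ($j<n$, $r<t$) and $h_n(r)$ ($r\le t$) is proportional to the Gaussian density of the corresponding noise. Set
$$G(z)=\mathbb E_z\,\Psi(\Phi_n-\mathcal A^\circ),$$
and note that $|\mathcal A^\circ|\le C$ wherever $\Psi\ne0$.

*Step 1: the global field.* At fixed fields, passing from the true law to $\mathbb P_1$ shifts at most $n(t+1)$ noise vectors. Each shift is determined by the past and has the same length, of order $1/n$. The log-likelihood ratio is therefore Gaussian, with mean and variance $O((t+1)/n)$. The shift multiplies $\Phi_n$ by $e^{O((t+1)/n)}$. By Hölder's inequality,
$$|G(1)-\mathbb E\,\Psi(\Phi_n-\mathcal A^\circ)|\le Ce^{2\theta t}n^{-1/2}\|\Psi\|_{p'}.\tag{8}$$
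Also $\mathbb E_1\Psi'\le2\,\mathbb E\Psi'+Cn^{-10p}$ for any function $\Psi'\in[0,1]$ of $\mathcal C$.

*Step 2: derivatives in $z$.* Let $u^j=(u^j_r)_{r\le t}$ and $v^j=(v^j_r)_{r<t}$ be the messages $j\to n$ and $n\to j$ that an ordinary link would carry, computed from the fields of $j$ and $n$. Define a signed measure and a function on label sequences by
$$\mu_j=L(g_j^\circ,v^j)\,\mathsf 1_{u^j}-\mathsf 1_{x_j},\qquad \psi(u)=L(g_n-v/\sigma,\,u),$$
where $\mathsf 1_u$ is a point mass and $v$ is the input of $\phi$.

Add an ordinary link to an unlinked $j$, holding all fields fixed. This leaves $\mathcal C$ unchanged, multiplies the density by $L(g^\circ_j,v^j)L(g_n,u^j)$, and replaces $g_n$ by $g_n-u^j/\sigma$ inside $\Phi_n$. By (5), the product of the density and $\Phi_n$ is multiplied by $L(g^\circ_j,v^j)\psi(u^j)$. Adding a one-way link multiplies it by $\psi(x_j)$. Adding two links works the same way, with $\psi$ evaluated at the sum of the two incoming sequences.

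Hence, for any bounded function $\Psi'$ of $\mathcal C$, the first two derivatives of $\mathbb E_z\Psi'\Phi_n$ are $\mathbb E_z\Psi'\Phi_nD_1$ and $\mathbb E_z\Psi'\Phi_nD_2$, where
$$D_1=\sum_j\frac{p_j}{1-p_j}\int\psi\,d\mu_j,\qquad D_2=\sum_{j\ne k}\frac{p_jp_k}{(1-p_j)(1-p_k)}\iint\psi(u+u')\,d\mu_j(u)\,d\mu_k(u'),$$
and the sums run over nodes not linked to $n$. The same holds with $\Phi_n$ replaced by 1 and $v=0$.

Let $\mu=\sum_{j<n}p_j\mu_j$. Restoring the linked nodes and the terms $j=k$, and dropping the denominators, gives
$$D_1=\int\psi\,d\mu+O(\zeta/n),\qquad D_2=\iint\psi(u+u')\,d\mu\,d\mu+O(\zeta/n).\tag{9}$$

*Step 3: the derivatives are small.* We first bound $\mu$ on a product set $A'=A'_0\times\dots\times A'_t$. We have $v^j_0=x_n(0)$ and $v^j_{r+1}=[h_n(r)-u^j_r]$. The latter depends on $j$ only when $h_n(r)$ is a near tie.

Prescribe values $y$ for $u^j$ at these $N_n$ times. This determines an input sequence $v(y)$ that does not depend on $j$. By induction on time, $u^j$ agrees with $y$ if and only if the sequence
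$$x_j(0),\ [h_j(0)-v_0(y)],\ \dots,\ [h_j(t-1)-v_{t-1}(y)]$$
does. In that case the two sequences are equal and $v^j=v(y)$. Let $A^y$ be $A'$ intersected with the prescribed values. Then
$$\mu(A')=\sum_y\sum_b\omega(s_n,b)\big(R_t^\circ(b,A^y,v(y))-R_t^\circ(b,A^y,0)\big),$$
so $|\mu(A')|\le Cq^{N_n}\Delta_t^\circ$.

Next, $\psi(u+u')$ is a product over time of factors $\psi_r(u_r+u'_r)$, with $|\log\psi_r|\le4(1+|g_n(r)|)/\sigma$. Write each factor as
$$1+\sum_{\ell,\ell'}\big(\psi_r(e_\ell+e_{\ell'})-1\big)\mathbf 1\{u_r=\ell,\ u_r'=\ell'\}$$
and multiply out. This expresses $\psi(u+u')$ as a combination of indicators of pairs of product sets. Since $1+q^2(e^x-1)\le e^{q^2x}$, the absolute values of the coefficients sum to at most $\Lambda_n$. The same expansion applies to $\psi(u)$. Therefore
$$|D_1|\le\zeta\,(\Delta_t^\circ+1/n),\qquad |D_2|\le\zeta\,\big((\Delta_t^\circ)^2+1/n\big).\tag{10}$$

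For $\Psi'=\Psi$ or $\Psi^{p'}$, (6) and (10) give $|\frac d{dz}\mathbb E_z\Psi'|\le\mathbb E_z\Psi'+Cn^{-10p}$. By Gronwall's inequality and Step 1,
$$\mathbb E_z\Psi'\le C\,\mathbb E\Psi'+Cn^{-10p}.\tag{11}$$
Using (6) and (10) again,
$$|G''(z)|\le n^{-2/3}\,\mathbb E_z\Psi\zeta\le Cn^{-1/2}\|\Psi\|_{p'}+Cn^{-10p}.\tag{12}$$

*Step 4: the expansion at $z=0$.* Under $\mathbb P_0$ and given $\mathcal C$, node $n$ is a listener. Its links are Bernoulli rather than Poisson, which changes its law by $O(1/n)$ in total variation. Weighting by $L(g_n,v)$ turns $h_n$ into $w+v$. So wherever $\Psi\neq0$,
$$\mathbb E_0[\Phi_n\mid\mathcal C]=\mathcal A_0^\circ+O(1/n).$$

The product $\Phi_n\psi(u^j)$ contains the weight $L(g_n,v+u^j)$. Since $u^j_r$ is determined by $\mathcal C$ and the past of node $n$, this weight turns $h_n(r)$ into $w(r)+v_r+u_r^j$, where $w$ has the listener's law. Consequently
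$$v^j_{r+1}=[h_n(r)-u^j_r]=[w(r)+v_r],\qquad [h_n(r)-v_r]=[w(r)+u^j_r].$$
This cancellation is where we use that messages do not backtrack. It shows that $v^j=v^w$, and that the test imposes the conditions $u^j_r\in A^w_r$. The one-way term is the same, with $x_j$ in place of $u^j$. Summing over $j$ gives, wherever $\Psi\ne0$,
$$\mathbb E_0\Big[\Phi_n\int\psi\,d\mu\,\Big|\,\mathcal C\Big]=\mathcal A_1^\circ+O(1/n).$$

With 1 in place of $\Phi_n$, the corresponding main term is $\mathcal N=\sum_a\mathcal A_1^\circ(a,([q],\dots,[q]),0)$. It satisfies
$$|\mathcal N|\le C\max_{b,v'}\Big|\frac1n\sum_{j<n}\mathbf 1\{s_j=b\}\big(L(g_j^\circ,v')-1\big)\Big| .$$
Under $\mathbb P_0$ the $g^\circ_j$ are the true noise, so (7) bounds the $L^p$ norm of $\mathcal N$ by $Ce^{2\theta t}n^{-1/2}$.

Since $\mathcal A^\circ=\mathcal A^\circ_0+\mathcal A^\circ_1$, the main terms cancel:
$$G(0)+G'(0)=-\mathbb E_0\,\Psi\mathcal A^\circ\mathcal N+O(\mathbb E_0\,\Psi\zeta/n).$$
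Bound this by Hölder's inequality and (11). Taylor's formula, (12) and (8) finish the proof. ∎

*Proof of Proposition A.* Let $\bar\Phi_j$ be $\Phi_j(\phi)$ averaged over $g_j(t)$, and let $\bar R=n^{-1}\sum_j\bar\Phi_j$. By (7) it suffices to treat $\bar R$ in place of $R_{t+1}$. The averaging replaces the last factor of $\Phi_j$ by the probability that $[H_j(t)+\sigma g]\in A_{t+1}$, where $H_j(t)=h_j(t)-\sigma g_j(t)$. This probability is a Lipschitz function of $H_j(t)$. Define $\bar R^\circ$ using $H_j^\circ(t)$.

Passing to cavity quantities changes $g_j$ and $H_j$ by $O(1/n)$ at each time, and also removes one message if $j$ is a neighbor of $n$. It changes the listener's law by $O((t+1)/n)$ in total variation. Hence, uniformly over tests, each of $R_t,\Delta_t,\bar R,\mathcal A$ changes by at most $\zeta/n$.

Put $W=\bar R-\mathcal A$ and
$$X=\Big(\min(W_+,n^{-1/3})-(\Delta_t-n^{-1/3})_+\Big)_+ .$$
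Then $0\le X\le\min(W_+,1)$ and $|X-X^\circ|\le\zeta/n$. Also $X^\circ=0$ when $\Delta^\circ_t>2n^{-1/3}$. Since the nodes are exchangeable,
$$\mathbb EX^p\le\mathbb EX^{p-1}W=\mathbb EX^{p-1}(\bar\Phi_n-\mathcal A)\le\mathbb E(X^\circ)^{p-1}(\Phi_n-\mathcal A^\circ)+\frac Cn\,\mathbb E\,(X+\zeta/n)^{p-2}\zeta^2 .$$
Apply Lemma B with $\Psi=(X^\circ)^{p-1}$. Writing $x=\|X\|_p$ and $y=Ce^{2\theta t}n^{-1/2}$, we get
$$x^p\le(x+y)^{p-1}y+(x+y)^{p-2}y^2+y^p,$$
so $x\le Cy$. When $\Delta_t\le n^{-1/3}$ we have $X=\min(W_+,n^{-1/3})$. The same argument applies to $-W$. ∎

## V. Analysis of the Response

The bound $|\mathcal A_1|\le c\Delta_t$ alone would let the response grow by a constant factor at each step, which is too fast. We now show that it contracts near the paramagnetic state. An input can affect a later output only through near ties at two different times, and two near ties have probability of order $1/c$.

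*Differences.* Say that a test *reads* time $r$ if $A_r\ne[q]$. A test with some $A_r$ empty vanishes and will be ignored. Let $\partial_rR_t(\phi)$ denote the difference between the values of $R_t$ at two choices of $v_r$, with everything else fixed. Call this difference *trivial* if $\phi$ reads no time later than $r+1$.

For a trivial difference, condition on the graph, the groups, the initial labels and the noise before time $r$. The $j$th summand is then a function of $g_j(r),\dots,g_j(t-1)$ alone. Its mean is zero, because the mean of the factor at time $r$ does not depend on $v_r$, and the later factors have mean one. So (7) applies to trivial differences.

Take maxima over tests in this bound and in Proposition A, multiply by $e^{-4\theta t}\sqrt n$, and sum over $t$. We obtain a variable $Z_n$ with bounded $L^p$ norm. Put
$$\rho_t=Z_ne^{4\theta t}n^{-1/2}.$$
From now on we work on the event $Z_n\le n^{1/100}$, which holds w.h.p., and the argument is deterministic. We have $\rho_t\le n^{-0.486}$. All trivial differences of depth $t$ or $t+1$ are at most $\rho_t$. Finally,
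$$|R_{t+1}(\phi)-\mathcal A(\phi)|\le\rho_t\quad\text{for all }\phi,\text{ provided }\Delta_t\le n^{-1/3}.\tag{13}$$

Subtracting two instances of (13) gives
$$\partial_rR_{t+1}(a,A,v)=\frac1q\sum_b\omega(a,b)\,\mathbb E_a\big[\mathbf 1\{x_*\in A_0\}\,\partial_{r+1}R_t(b,A^w,v^w)\big]+O(\rho_t).\tag{14}$$
The inner difference is between the two induced values of $v^w_{r+1}$, and is zero if $r+1\ge t$. The same formula holds for double differences. We will use two facts repeatedly:

- The inner difference vanishes unless $w(r)$ is a near tie.
- A nonvanishing inner test reads time $r_1-1$ only if $\phi$ reads $r_1$ and $w(r_1-1)$ is a near tie.

*The listener at two times.* Let $M_{r,r'}$ be the empirical law of $(s_j,x_j(r),x_j(r'))$, for $r\ne r'$. It determines the joint law of $w(r)$ and $w(r')$, continuously in total variation. If $M_{r,r'}$ is uniform, the listener has $d\sim{}$Poisson$(c)$ inputs. Given $d$, the two fields are then independent, and each is a sum of $d$ uniform labels plus noise.

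Given $d$, such a field is a near tie with probability at most $C_q/\sqrt{d+1}$, by the usual bound on the atoms of a lazy random walk. Also
$$\mathbb E\frac c{d+1}=1-e^{-c}.$$

Let $S(w)$ be the matrix with columns $[w+e_\ell]$. By symmetry,
$$\mathbb E[S(w)\mid d]=\kappa_dJ+\mathbf 1\mathbf 1^{\mathsf T}/q$$
for numbers $\kappa_d$ with $\mathbb E\kappa_d=\kappa$. Consider a vote among $d+1$ independent uniform labels. The centered inputs are orthogonal in $L^2$ and have the same norm as the centered output. The output has coefficient $\kappa_d$ along each of them. Bessel's inequality gives $(d+1)\kappa_d^2\le1$, and so
$$\chi:=c\,\mathbb E\kappa_d^2\le1-e^{-c}<1 .\tag{15}$$
In particular $\lambda\le c\kappa<\sqrt c$, which is why $t_*$ always exceeds $\log n/\log c$.

Call time $t$ *regular* if all $M_{r,r'}$ with $r'<r\le t$ lie within distance $\beta'$ of uniform. By continuity, we can choose $\beta'>0$, $\chi'<1$, and $\Gamma\ge1$ depending only on $q$, so that the following holds at regular times. For all $a$ and all distinct $r,r',r''\le t$,
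$$c\,\mathbb P_a(\text{near ties at }r,r')\le\Gamma,\qquad c\,\mathbb P_a(\text{near ties at }r,r',r'')\le\tfrac12,\tag{16}$$
$$c\,\big|\mathbb E_a\,JS(w(r))\,Q\,S(w(r'))J\big|\le\chi'|Q|\quad\text{whenever }Q=JQJ.\tag{17}$$
The second bound in (16) follows from the first by averaging over $g_*(r'')$, provided $\sigma\ge2\Gamma C_q$. This is our last condition on $\sigma$. In (17), the linear map is multiplication by $\chi$ when $M_{r,r'}$ is exactly uniform.

**Lemma C.** *If $t$ is regular and $\Delta_0,\dots,\Delta_t\le n^{-1/3}$, then $\Delta_{t+1}\le C(t+1)^4\rho_t$.*

*Proof.* We bound three kinds of differences in turn. Each recursion below also holds at all earlier times, and all the quantities are zero at depth 0.

*Two inputs, one output.* Let $D^{(1)}_t$ be the largest $|\partial_r\partial_{r'}R_t(\phi)|$, over $r<r'$ and tests that read at most one time. At depth $t+1$, if $\partial_{r'}$ is trivial, the double difference is at most $2\rho_t$. Otherwise $\phi$ reads a time $r_1>r'+1$. The inner double difference is then at most $2\rho_t$ unless there are near ties at the three distinct times $r,r',r_1-1$. By (16),
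$$D^{(1)}_{t+1}\le\tfrac12D^{(1)}_t+C\rho_t .$$

*One input, one output.* Let $Q_t^a(r_1,r)$ be the matrix whose $(\ell,\ell')$ entry is $R_t(a,A,v)$, where $A_{r_1}=\{\ell\}$, $v_r=e_{\ell'}$, no other time is read, and all other inputs are zero. Let $E_t$ be the largest value of $|JQ^a_t(r_1,r)J|$.

If $r_1\le r+1$, then $Q^a_{t+1}(r_1,r)J=O(\rho_t)$. Otherwise apply (14), and set the other inner inputs to zero one at a time, at total cost $tD^{(1)}_t$. This gives
$$Q^a_{t+1}(r_1,r)J=\frac1q\sum_b\omega(a,b)\,\mathbb E_a\,S(w(r_1-1))\,Q_t^b(r_1-1,r+1)\,S(w(r))J+O(tD^{(1)}_t+\rho_t),$$
where the sum is absent if $r+1\ge t$. The columns of $S$ sum to one, so $SJ=JSJ$. Also $Q_tJ=JQ_tJ+O(\rho_t)$, because the column sums of $Q_t$ are tests that read nothing. Since $r_1-1\ne r$, (17) yields
$$E_{t+1}\le\chi'E_t+C(tD^{(1)}_t+\rho_t).$$

Let $D^{(2)}_t$ be the largest $|\partial_rR_t(\phi)|$ over all tests that read at most one time. The inner inputs in (14) are never zero, so the same reduction gives
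$$D^{(2)}_{t+1}\le C(E_t+tD^{(1)}_t+\rho_t).$$

*One input, many outputs.* Consider the pairs $r_1<r_2$ of times read by $\phi$ with $r_2>r+1$. Give such a pair weight $2\Gamma$ if $r_1>r$, and weight 1 otherwise. Let $\mathrm{wt}(\phi,r)$ be the total weight, and let $D^{(3)}_t$ be the largest value of $|\partial_rR_t(\phi)|/\mathrm{wt}(\phi,r)$ over positive weights. If the weight is zero, then either the difference is trivial or $\phi$ reads at most one time. So in every case
$$|\partial_rR_t(\phi)|\le\mathrm{wt}(\phi,r)\,D^{(3)}_t+D^{(2)}_t+\rho_t .\tag{18}$$

Insert (18) into (14). Each pair counted in the inner weight has the form $(r_1-1,r_2-1)$, where $(r_1,r_2)$ is counted in the outer weight. It contributes only if there are near ties at $r$, $r_1-1$ and $r_2-1$. There are two cases.

- If these three times are distinct, $c$ times their probability is at most $1/2$, and the weight of the pair has not increased.
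- If $r_1-1=r$, then $c$ times their probability is at most $\Gamma$, and the weight has dropped from $2\Gamma$ to 1.

In both cases the pair contributes at most half its outer weight. Thus
$$D^{(3)}_{t+1}\le\tfrac12D^{(3)}_t+C(D^{(2)}_t+\rho_t).$$

Since $\rho_t$ is increasing, these recursions give $D^{(1)}_{t+1}\le C\rho_t$, and then bound $E_{t+1}$, $D^{(2)}_{t+1}$ and $D^{(3)}_{t+1}$ by $C(t+1)\rho_t$. Any input sequence can be changed to zero in $t+1$ steps, and all weights are at most $C(t+1)^2$. The lemma follows from (18). ∎

*Proof of Theorem 2.* Take a random start. We show by induction that every $t<\tau$ with $t\le K\log n$ is regular and has $\Delta_t\le n^{-1/3}$. This is clear for $t=0$.

Suppose it holds up to time $t$. Lemma C gives $\Delta_{t+1}\le C(t+1)^4\rho_t\le n^{-0.48}$. The same bound on $\Delta_t$, together with (13), gives
$$R_{t+1}=\mathcal A_0+O\big((t+1)^4\rho_t\big).\tag{19}$$
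For tests with $v=0$ that read only time $t+1$, this is claim (i), after multiplying $Z_n$ by a constant.

It remains to check that $t+1$ is regular if $t+1<\tau$. Let $\xi_{r,r'}=\max_a|JM_{r,r'}(a,\cdot,\cdot)J|$. The array $M_{r,r'}$ is an affine function of these centered parts and of $M_r,M_{r'}$. So before time $\tau$ it lies within $C(\beta+\xi_{r,r'})$ of uniform.

By (19), $M_{t+1,r+1}$ is a fixed smooth function of $M_{t,r}$, up to an error $o(1)$. At the uniform array, the derivative of this function along doubly centered perturbations $(Q^b)_b$ is
$$\frac1q\sum_b\omega(a,b)\,\mathbb E\,S(w(t))\,Q^b\,S(w(r))^{\mathsf T}=\frac{\mathbb E\kappa_d^2}q\sum_b\omega(a,b)\,Q^b .$$
Hence
$$\xi_{t+1,r+1}\le\chi\,\xi_{t,r}+C\xi_{t,r}^2+C\beta+o(1).$$
Also $\xi_{t+1,0}=o(1)$, since $x_*$ is uniform and independent of $w$. As $\chi<1$, the bound $\xi\le C'\beta$ is preserved for a suitable $C'$ and all small $\beta$. Thus $t+1$ is regular once $\beta$ is small compared with $\beta'$. This proves (i).

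For (ii), note that (13) alone gives
$$\Delta_{t+1}\le2c\Delta_t+2\rho_t,\qquad |M_{t+1}-F(M_t)|\le C(\Delta_t+\rho_t).$$
We have $\Delta_\tau\le n^{-0.48}$ from a random start, and $\Delta_0=0$ from any start. For small $\nu$, the response therefore stays below $n^{-0.45}$ for $\nu\log n$ more steps. ∎

## VI. Analysis for Arbitrary $q$

In the first few iterations, the errors in Theorem 2 are as large as the signal. We must rule out that they cancel it.

**Lemma D.** *From a random start, for each fixed $t$, the variable $X_t=\sqrt n\,m_t(1,1)$ converges in law to a centered Gaussian with variance at least $\lambda^{2t}(q-1)^2/q^4$.*

*Proof.* We have
$$X_t=n^{-1/2}\sum_i\big(\mathbf 1\{s_i=1\}-\tfrac1q\big)\big(\mathbf 1\{x_i(t)=1\}-\tfrac1q\big).$$
For $r<t$, put $\mathbf x_r=n^{-1/2}\sum_iJx_i(r)$ and $\mathbf g_r=n^{-1/2}\sum_ig_i(r)$.

First run the algorithm with no global field, and condition on the graph and the groups. All the summands are then centered, by symmetry of the labels. Each depends only on initial labels and noise within distance $t$. The maximum degree is w.h.p. at most $\log n$, so the summands have a dependency graph of degree $n^{o(1)}$.

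Each conditional covariance is an average over nodes of a function of the ball of radius $3t$, bounded by a constant times the size of that ball. The SBM converges locally in probability to its Poisson Galton–Watson tree [16], and ball sizes have bounded second moments. So these covariances converge in $L^1$ to constants.

We now use the central limit theorem for dependency graphs [17]. It states that a sum of $n$ centered variables, with third absolute moments $O(n^{-3/2})$, dependency degree $n^{o(1)}$ and convergent variance, is asymptotically Gaussian. Thus $X_0$, $X_t$ and $(\mathbf x_r,\mathbf g_r)_{r<t}$ converge jointly to a centered Gaussian vector.

The covariance of $X_t$ with $\mathbf x_r$ or $\mathbf g_r$ is unchanged if we replace $\mathbf 1\{s_i=1\}$ by $\mathbf 1\{s_i=a\}$. The sum of these $q$ covariances is zero, so each is zero. Hence $X_t$ is independent of $(\mathbf x_r,\mathbf g_r)_{r<t}$ in the limit.

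On a tree, $x_i(t)$ depends on $x_j(0)$ only if $j$ is at distance exactly $t$ from $i$. In that case, given the tree,
$$\mathbb E[Jx_i(t)\mid x_j(0)]=\kappa_{d_1}\cdots\kappa_{d_t}\,Jx_j(0),$$
where $d_1,\dots,d_t$ count the other inputs along the path. When we average the sum over paths, these are independent Poisson$(c)$ variables, and each step multiplies the centered group indicator by $\delta$. So in the limit,
$$\operatorname{Cov}(X_t,X_0)=\lambda^t\operatorname{Var}X_0,\qquad \operatorname{Var}X_0=(q-1)^2/q^4 .$$
The Cauchy–Schwarz inequality gives the variance bound.

Finally, restoring the global field multiplies the law of the fields by
$$\exp\Big(-\sum_{r<t}\big(B\langle\mathbf x_r,\mathbf g_r\rangle/\sigma+B^2|\mathbf x_r|^2/2\sigma^2\big)\Big).$$
The limit of this density has mean one, since $\mathbf g_r$ is standard Gaussian and independent of $\mathbf x_0,\dots,\mathbf x_r,\mathbf g_0,\dots,\mathbf g_{r-1}$. The densities are therefore uniformly integrable. Their limit is independent of the limit of $X_t$, so the limiting law of $X_t$ is unchanged. ∎

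*Proof of Theorem 1(a) and (b).* Enlarge $K$ so that $K\ge1/\log(1+\varepsilon)$, and apply Theorem 2 with $\vartheta=1/(100K)$. Put $V_t=M_t-U$. By (3), for $t<\tau$ and $t\le K\log n$,
$$|V_{t+1}-\lambda m_t|\le C|V_t|^2+Z_ne^{\vartheta t}n^{-1/2}.\tag{20}$$
Note that $|m_t|\le|V_t|$, and that $\sqrt n\,|V_t|$ is bounded in probability for each fixed $t$.

If $\lambda<1$, choose $\beta$ with $\lambda+C\beta<1$. Then w.h.p. (20) keeps $|V_t|\le n^{-2/5}$ for all $t\le K\log n$. This proves (a).

If $\lambda\ge1+\varepsilon$, choose $\lambda_1$ with $e^\vartheta<\lambda_1<\lambda$, and then choose $\beta$ small. Take a large constant $z$, and then a large constant $t_0$. By Lemma D, with probability as close to one as we like,
$$Z_n\le z\qquad\text{and}\qquad|m_{t_0}|\ge\lambda_1^{t_0}n^{-1/2}.$$
On this event, (20) at time $t_0-1$ also gives $|V_{t_0}|\le2|m_{t_0}|$, except with probability $o(1)$.

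Suppose that $|m_t|\ge\lambda_1^tn^{-1/2}$ and $|V_t|\le2|m_t|$ at some time $t_0\le t<\tau$. Then (20) gives
$$|V_{t+1}-\lambda m_t|\le|m_t|\,\Big(4C|m_t|+z\,(e^\vartheta/\lambda_1)^t\Big).$$
The bracket is small, because $\beta$ is small and $t_0$ is large. So both inequalities hold at time $t+1$, and $|m_{t+1}|\ge\lambda_1|m_t|$.

By this geometric growth, the brackets have a bounded sum over $t<\tau$. Hence $|m_t|$ is within a constant factor of $\lambda^{t-t_0}|m_{t_0}|$ up to time $\min(\tau,K\log n)$. Since $t_*\le\frac12K\log n$, it follows that $\tau-t_*$ is bounded in probability. Also $|m_\tau|\ge|V_\tau|/2>\beta/2$. As $\beta$ does not depend on $z$ or $t_0$, (1) gives the first claim in (b) with $\beta_*=c_q\beta/2$.

For the second claim, choose $k$ so that $|\tau-t_*|\le k$, and the growth estimates above hold, with probability at least $1-\alpha$. At time $\lfloor t_*\rfloor-k$ we then have $|m_t|\ge\beta\lambda^{-2k}/C$, and (1) applies again. ∎

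## VII. Analysis for $q=2$

With two groups there is only one unstable direction, so we can follow the algorithm to the accurate fixed point.

*Proof of Theorem 1(c).* The map $F$ commutes with swapping both the groups and the labels. The matrix $U+m_t$ is even under this swap, and $y_t=V_t-m_t$ is odd. Thus $F(U+m_t)$ has no odd part. By (3), the derivative of the odd part of $F$ vanishes at $U$. For $t<\tau$ we get
$$|y_{t+1}|\le C\beta|y_t|+Z_ne^{\vartheta t}n^{-1/2},$$
so $|y_\tau|\le n^{-2/5}$ w.h.p. when $\beta$ is small.

Since $F$ is Lipschitz, Theorem 2(ii) now gives
$$M_{\tau+k}=F^k(U+m_\tau)+O(C^kn^{-2/5})\qquad\text{for }k=o(\log n).$$
After swapping the labels if necessary, $U+m_\tau$ has trace $1/2+|m_\tau|$, where $\beta/2\le|m_\tau|\le C\beta$. For small $\beta$ this trace lies in a compact subinterval of $(1/2,\eta_*)$. The point $\eta_*$ exists because $f'(1/2)>1$ and $f(1)<1$. The function $f$ is increasing and $f(\eta)>\eta$ on $(1/2,\eta_*)$, so its iterates converge to $\eta_*$ uniformly on that subinterval. Take $k=t_n-\tau$. ∎

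## VIII. Inference with an Initial Hint

The recursion in [8] has a first-order transition for $q>2$, with a range of $\delta$ in which the outcome depends on the initial labels. At large degree we can now establish this dependence on a fixed graph.

**Corollary 3.** *For each $q\ge3$ there are $\lambda_q<1$ and $\eta^\dagger\in(1/q,1)$ with the following property. Fix $\lambda\in(\lambda_q,1)$, $K\ge1$ and $\sigma\ge\sigma_0(q,K,1)$. Let $c$ be sufficiently large, and let $\delta=\lambda/\kappa$. From a random start, $\max_{t\le K\log n}\eta_t\to1/q$ in probability. From a start of accuracy $\eta^\dagger$, the accuracy $\eta_{t_n}$ converges in probability to a fixed point of $f$ strictly above $\eta^\dagger$, whenever $t_n\to\infty$ and $t_n=o(\log n)$.*

*Proof.* The first claim is Theorem 1(a). Let $\mathsf N$ be the standard normal distribution function. By (4) and the central limit theorem, as $c\to\infty$,
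$$f(\eta)\to P\big(\lambda(q\eta-1)/\mathfrak m_q\big),\qquad P(y)=\int\mathsf N(x+y)^{q-1}\,\mathsf N'(x)\,dx .$$
Integration by parts gives $P(0)=1/q$, $P'(0)=\mathfrak m_q/q$, and
$$P''(0)=\frac{(q-1)(q-2)}2\int\mathsf N'(x)^3\,\mathsf N(x)^{q-3}\,dx>0 .$$
So at $\lambda=1$ the limiting map lies strictly above the diagonal at some $\eta^\dagger>1/q$. By continuity, $f(\eta^\dagger)>\eta^\dagger$ for $\lambda$ close to 1 and $c$ large.

Since $f$ is increasing, its iterates from $\eta^\dagger$ increase to a fixed point. By Theorem 2(ii), $M_t$ is w.h.p. within $O(C^tn^{-2/5})$ of the corresponding iterate of $F$, and this error vanishes for $t=o(\log n)$. ∎

## IX. Discussion

We have shown that the annealed recursion describes plurality message passing on a single sparse graph, given a balancing field and a sufficiently strong tiebreaking field. It holds precisely enough, and for long enough, to locate the transition from a random start. Because $\sigma_0$ does not depend on $c$, the number of iterations covered can be an arbitrarily large multiple of the typical distance between nodes. The threshold obtained agrees with that of [8] to leading order in $c$.

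Two facts drive the proof. The noise makes the presence of any one link hard to infer from the fields, even after $K\log n$ steps, so a link can be added by a mild change of measure. The resulting errors then fail to grow, because the sum of the squared linear influences of a vote is at most one, as in (15).

Several questions remain open. Our change of measure fails for infinitesimal $\sigma$, so we have not proved the exact finite-degree thresholds of [8]. Below the threshold we exclude success only for $K\log n$ iterations, though we expect failure to last far longer. This is a statement about one algorithm, and is not a computational lower bound. Finally, for $q\ge3$ a random start leaves the paramagnetic state in a random direction, and we have not determined which fixed point of $F$, if any, it then approaches.
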